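# SHARP ACCURACY BARRIERS FOR FINITE ELEMENT ALGORITHMS IN CONSTRAINED OPTIMAL CONTROL OF A NONSMOOTH ELLIPTIC PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the tracking problem governed by $-\Delta y+\lambda\max(0,y)=u$ with $u\le q$, Yan, Chang and Yan showed that global finite element solutions reproduce the optimal value up to $O(h^2)$, and they proposed two algorithms. We determine how much of this estimate survives for the computed solutions. We assume a convex polygon or polyhedron, quasi-uniform meshes, a constant $q>0$ and $0<\lambda\le1$. From any initial control, the smoothing SQP method with parameter $\epsilon\le1$ reaches the accuracy $O(h^2+\lambda^4+\lambda\epsilon^{3/2})$. The projection gradient method reaches $O(h^2+\lambda^4)$ under the contraction condition of the linear case, and every discrete local minimizer has this accuracy. No uniqueness, growth or level set condition is needed. Examples show that all three bounds are attained for small $\lambda$, $\epsilon$ and $h\le c\lambda^2$. The smoothing SQP method converges globally if $\epsilon\ge\max(h,C\lambda^2)$, and it can oscillate forever if $\epsilon\le c\lambda^2$.

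## 1. Introduction

We are concerned with the optimal control problem

$$\min_{u\in K}\ J(y,u)=\frac12\int_\Omega(y-y_d)^2dx+\frac\alpha2\int_\Omega u^2dx \tag{1}$$

subject to

$$-\Delta y+\lambda\max(0,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2}$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polygon or polyhedron, $\alpha$, $\lambda$ and $q$ are positive constants, and $K=\{u\in L^2(\Omega):u\le q\}$. We denote the optimal value by $\bar J$.

Yan, Chang and Yan [13] proved that the minimum of the finite element problem differs from $\bar J$ by $O(h^2)$. Their theorem concerns global minimizers of a nonconvex problem. For computations they use a projection gradient method and a smoothing SQP method with parameter $\epsilon$, which they attribute to Chen (see [5, 6]). They ascribe the success of both methods to the weakness of the nonlinear term. They also note the lack of a simple convergence condition and of a rule for choosing $\epsilon$.

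Since then, Christof, Clason, Meyer and Walther [7] have derived optimality systems for (2) and solved them by a semismooth Newton method. Clason, Nhu and Rösch [8] obtained finite element estimates for a related quasilinear problem under second order conditions. Ahmad Ali, Deckelnick and Hinze [1, 2] certify global optimality for differentiable nonlinearities when the adjoint state is small relative to a curvature bound. The smoothed nonlinearity has curvature of order $\lambda/\epsilon$, so such arguments ask for $\epsilon\gtrsim\lambda$. The elementary bound $\lambda\epsilon$ for the smoothing error is then at least of order $\lambda^2$. We know of no earlier sharp accuracy bound for either algorithm.

We find the worst-case order of the goal-oriented error. For the algorithms, the table gives its upper limit along the iteration.

| Approximation | Error in the optimal value |
|---|---|
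| smoothing SQP method | $h^2+\lambda^4+\lambda\epsilon^{3/2}$ |
| projection gradient method, under condition (9) | $h^2+\lambda^4$ |
| discrete local minimizers | $h^2+\lambda^4$ |

The upper bounds hold for $\lambda,\epsilon\le1$ on quasi-uniform meshes. The lower bounds hold for all small $\lambda$, $\epsilon$ and all such meshes with $h\le c\lambda^2$, with the algorithms started from zero. Thus the $O(h^2)$ estimate does not extend to the computed solutions, however weak the nonlinearity is. We also show that the convergence threshold of the smoothing SQP method on fine meshes is $\epsilon\asymp\lambda^2$.

The upper bounds rest on Lemma 3.2, which says that the adjoint state has little mass where the optimal state is small. In the examples a state touches zero along a sphere, and the iterations behave like maps with a square root singularity. Such maps are familiar from impact oscillators [11]. Error floors for fixed step methods with Hölder gradients are known in convex optimization [9].

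Section 2 describes the discretization and the algorithms. Section 3 proves the upper bounds and the convergence criterion. Section 4 contains the examples.

## 2. Finite element scheme and algorithms

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $v^\pm=\max(0,\pm v)$. On a quasi-uniform family of simplicial meshes, let $V_0^h\subset H^1_0(\Omega)$ be the piecewise linear space and $U^h$ the piecewise constant space. Let $K^h=K\cap U^h$, and let $Q_h$ be the $L^2$-projection onto $U^h$.

Throughout, $h,\lambda\in(0,1]$ and $\epsilon\in[0,1]$. The target and the initial control satisfy $\|y_d\|,\|u^0\|\le M$. The constants $c,C>0$ depend only on $\Omega,\alpha,q,M$ and the mesh regularity. The symbols $O(\eta)$ and $O_\infty(\eta)$ denote terms bounded by $C\eta$ in $L^2$ and $L^\infty$, respectively.

Let $y=Su$ solve

$$(\nabla y,\nabla v)+\lambda(y^+,v)=(u,v)\qquad\forall v\in H^1_0(\Omega),$$

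and let $S_hu\in V_0^h$ be its Galerkin approximation. The discrete problem is

$$\min_{u_h\in K^h}J(S_hu_h,u_h). \tag{3}$$

For measurable $\chi:\Omega\to[0,1]$, let $G_\chi=(-\Delta+\lambda\chi)^{-1}$ with Dirichlet conditions, and let $G_\chi^h$ be its Galerkin approximation. We omit the index when $\chi=0$. These operators are symmetric on $L^2$ with norm at most $1/\mu_1$, where $\mu_1$ is the first Dirichlet eigenvalue. Standard estimates [4] and duality give

$$\begin{gathered}\|G_\chi f\|_{H^2}+\|G^h_\chi f\|_{H^1}+\|G^h_\chi f\|_\infty\le C\|f\|,\\ \|(G_\chi-G^h_\chi)f\|\le Ch^2\|f\|,\qquad \|G_\chi f\|+\|G^h_\chi f\|\le C\|f\|_{L^1}.\end{gathered} \tag{4}$$

With a difference quotient $\chi$ we also have

$$Su-Su'=G_\chi(u-u'),\qquad \|Su-S_hu\|\le Ch^2\|u\|. \tag{5}$$

For the inequality, note that $v=G(u-\lambda(S_hu)^+)$ is within $Ch^2\|u\|$ of $S_hu$ and equals $S(u+\lambda v^+-\lambda(S_hu)^+)$.

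Put $P(p)=\min(q,-p/\alpha)$. If $u=P(p)$, then $(p+\alpha u,v-u)\ge0$ for all $v\in K$. Hence, for $u=P(p)$ and $u'=P(p')$,

$$0\le(p'+\alpha u',u-u')\le-(p-p',u-u')-\alpha\|u-u'\|^2. \tag{6}$$

Let $\Phi_\epsilon(s)=\frac12(s+\sqrt{s^2+\epsilon^2})$. As in [13], we set $\Phi_0'(0)=\frac12$. In Section 3 any measurable choice of values in $[0,1]$ is allowed instead. For $s\ne0$,

$$0\le\Phi_\epsilon(s)-s^+\le\min\Big(\frac\epsilon2,\frac{\epsilon^2}{4|s|}\Big),\qquad|\Phi_\epsilon'(s)-\Phi_0'(s)|\le\frac{\epsilon^2}{4s^2}. \tag{7}$$

We drop the index $h$ on the iterates and write $J^k=J(y^k,u^k)$. Both methods start from $u^0\in K^h$ and $y^0=S_hu^0$. In [13] they stop when $|J^{k+1}-J^k|$ is small. We study the whole sequences.

**Smoothing SQP method (SSQP).** Put $\chi^k=\Phi_\epsilon'(y^k)$. The pair $(y^{k+1},u^{k+1})$ minimizes $J$ over $V_0^h\times K^h$ subject to the smoothed state equation, linearized at $y^k$. Equivalently,

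$$\begin{gathered}y^{k+1}=G^h(u^{k+1}-\lambda\xi^k),\qquad \xi^k=\Phi_\epsilon(y^k)+\chi^k(y^{k+1}-y^k),\\ p^{k+1}=G^h_{\chi^k}(y^{k+1}-y_d),\qquad u^{k+1}=P(Q_hp^{k+1}).\end{gathered} \tag{8}$$

**Projection gradient method (PG).** Here $\epsilon=0$, and

$$y^k=S_hu^k,\qquad \chi^k=\Phi_0'(y^k),\qquad p^k=G^h_{\chi^k}(y^k-y_d),\qquad u^{k+1}=P(Q_hp^k).$$

We have inserted $Q_h$ so that $u^{k+1}\in K^h$. The proofs for PG also work without it. For PG we always assume the contraction condition of the linear case,

$$\theta:=1/(\alpha\mu_1^2)<1. \tag{9}$$

It holds in the experiments of [13], where $\alpha=10^{-2}$ and $\mu_1=2\pi^2$.

In both methods $u^k$ is bounded in $L^2$. For SSQP this follows by comparison with the control $0$, and for PG from $\|u^{k+1}\|\le\theta\|u^k\|+C\|y_d\|$. Hence $y^k$ and $p^k$ are bounded in $H^1\cap L^\infty$, and $Q_hp^k=p^k+O(h)$.

**Lemma 2.1.** *For every solution $(\bar y,\bar u)$ of (1)–(2) there is $\bar\chi:\Omega\to[0,1]$, equal to $1$ on $\{\bar y>0\}$ and to $0$ on $\{\bar y<0\}$, such that*

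$$\bar y=G_{\bar\chi}\bar u,\qquad\bar p=G_{\bar\chi}(\bar y-y_d),\qquad\bar u=P(\bar p). \tag{10}$$

*Every local minimizer of (3) satisfies the same system with $G^h_{\bar\chi}$ and $P(Q_h\bar p)$.*

*Proof.* We use the standard penalization argument [3, 7]. Replace $y^+$ by $\Phi_\eta(y)$, add $\|u-\bar u\|^2$ to $J$, and minimize over the admissible controls in a small closed ball about $\bar u$. The states change by $O(\eta)$, so the minimizers $u_\eta$ converge strongly to $\bar u$ as $\eta\to0$. In particular the ball constraint becomes inactive. Now pass to the limit in the smooth optimality system, taking for $\bar\chi$ a weak-$*$ limit of $\Phi_\eta'(y_\eta)$. The discrete case is identical. □

**Lemma 2.2.** *Suppose that the first two equations of (10) hold for some $\bar\chi:\Omega\to[0,1]$. If $y=G(u-\lambda\xi)$, then*

$$J(y,u)-J(\bar y,\bar u)=(\bar p+\alpha\bar u,u-\bar u)-\lambda(\bar p,\xi-\bar\chi y)+\tfrac12\|y-\bar y\|^2+\tfrac\alpha2\|u-\bar u\|^2. \tag{11}$$

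*If $y=G^h(u-\lambda\xi)$ and $u,\bar u,\xi$ are bounded in $L^2$, then (11) holds up to $O(h^2)$.*

*Proof.* We have $y-\bar y=G_{\bar\chi}(u-\bar u-\lambda(\xi-\bar\chi y))$, up to $O(h^2)$ in the second case. Insert this into the term $(\bar y-y_d,y-\bar y)$ of the expansion of $J$. □

## 3. Goal-oriented error estimates for the computed solutions

In this section $(\bar y,\bar u)$ is any solution of (1)–(2), with $\bar p$ and $\bar\chi$ from Lemma 2.1. Since $\alpha\|\bar u\|^2\le\|y_d\|^2$, both $\bar y$ and $\bar p$ are bounded in $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$.

We begin with a sublevel set inequality. The summation in its proof is the classical one used to bound the variation of square roots (cf. [10]).

**Lemma 3.1.** *Let $D$ be a cube of side $r$, $f\in H^4(D)$ and $t>0$. Then*

$$\int_{D\cap\{|f|\le t\}}|\Delta f|\,dx\le C\sqrt t\;r^{3n/4-1}\big(\|\nabla^2f\|_{L^2(D)}+r^2\|\nabla^4f\|_{L^2(D)}\big)^{1/2}.$$

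*Proof.* First let $f\in W^{4,1}(0,r)$. Let $I_j$ be the components of $\{f''\ne0\}$, and put $M_j=\sup_{I_j}|f''|$. Each $I_j$ splits into at most two intervals on which $f'$ keeps its sign. On such an interval, $\{|f|\le t\}$ is an interval with end points $x_1,x_2$, and

$$\Big(\int_{x_1}^{x_2}|f''|\Big)^2\le|f'(x_2)^2-f'(x_1)^2|\le2M_j|f(x_2)-f(x_1)|\le4M_jt.$$

For all but at most two indices, $f''$ vanishes at both ends of $I_j$, and then $M_j\le|I_j|\int_{I_j}|f''''|$. We also have $\|f''\|_\infty\le C(r^{-1}\|f''\|_{L^1}+r\|f''''\|_{L^1})$. By the Cauchy–Schwarz inequality,

$$\int_{\{|f|\le t\}}|f''|\le4\sqrt t\sum_j\sqrt{M_j}\le C\sqrt t\,\big(r^{-1}\|f''\|_{L^1}+r\|f''''\|_{L^1}\big)^{1/2}.$$

Apply this on almost every line parallel to an edge of $D$. Integration over the remaining variables and Hölder's inequality give the claim. □

**Lemma 3.2.** *For all $t\ge\lambda^2$,*

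$$\int_{\{|\bar y|\le t\}}|\bar p|\,dx\le C\sqrt t. \tag{12}$$

*Proof.* We may assume $t\le q/4$. The set $\Omega_1=\{|\bar p|\ge\alpha q/2\}$ has distance at least $c$ from $\partial\Omega$. By Schauder estimates, $\bar y$ is bounded in $C^{2,1/2}$ on a uniform neighborhood of it. On $\Omega_1\cap\{|\bar y|\le t\}$ we have $|\bar u|\ge q/2$, and hence $|\Delta\bar y|\ge q/4$. This set is therefore covered by a bounded number of cubes, on each of which $|\partial_i^2\bar y|\ge c$ for some $i$. On every line in direction $i$ in such a cube, $\{|\bar y|\le t\}$ has length at most $C\sqrt t$. So $\Omega_1$ contributes at most $C\sqrt t$ to (12).

For the rest of $\Omega$ we smooth the state. Put

$$\Psi=\Phi_\lambda-\lambda/2,\qquad f=G(\bar u-\lambda\Psi(\bar y)).$$

Since $|\Psi(s)-s^+|\le\lambda/2$, we have $\|f-\bar y\|_\infty\le C\lambda^2\le Ct$. Moreover $\Psi(0)=0$, $|\Psi'|\le1$, $|\lambda\Psi''|\le\frac12$ and $\nabla\bar y$ is bounded in $L^4$. Hence $F=\bar p/\alpha+\lambda\Psi(\bar y)$ is bounded in $H^2\cap H^1_0$. Wherever $|\bar p|<\alpha q$ we have $\Delta f=F$. Consequently,

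$$|f|\le Ct\quad\text{and}\quad|\bar p|\le\alpha(|\Delta f|+t)\qquad\text{on }\{|\bar y|\le t\}\setminus\Omega_1.$$

Let $d_\Sigma$ be the distance to the vertices ($n=2$) or edges ($n=3$) of $\Omega$. Cover $\Omega$ by cubes $D$ with centers $x_D\in\Omega$ and sides $r_D=\eta\,d_\Sigma(x_D)$, such that the balls $B_D=B(x_D,2r_D)$ have bounded overlap. For a small fixed $\eta$, each $B_D$ meets at most one face of $\Omega$, and $\bar p$ oscillates by less than $\alpha q/2$ on $B_D\cap\Omega$.

If $D$ meets $\Omega\setminus\Omega_1$, then $\Delta f=F$ on $B_D\cap\Omega$. Extend $f$ and $F$ oddly across the face, if there is one. Both extensions belong to $H^2(B_D)$, and interior regularity gives

$$\|\nabla^2f\|_{L^2(D)}+r_D^2\|\nabla^4f\|_{L^2(D)}\le CN_D,\qquad N_D=\|f\|_{H^2(B_D\cap\Omega)}+\|F\|_{H^2(B_D\cap\Omega)}.$$

By Lemma 3.1, it remains to bound

$$\sum_Dr_D^{3n/4-1}N_D^{1/2}\le\Big(\sum_Dr_D^{\,n-4/3}\Big)^{3/4}\Big(\sum_DN_D^2\Big)^{1/4}.$$

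The first factor is finite because $d_\Sigma^{-4/3}$ is locally integrable in codimension two. The second is bounded by the overlap property. □

**Lemma 3.3.** *Let $t\ge h+\epsilon+\lambda^2$. Suppose that $|v-\bar y|$ and $|v'-\bar y|$ are at most $t+g$, where $g\ge0$ and $\|g\|\le Ch^2$. Put $R=\Phi_\epsilon(v)+\Phi_\epsilon'(v)(v'-v)-\bar\chi v'$. Then $|R|\le C(t+g)$, and*

$$\int_\Omega|\bar p|\big(|\Phi_\epsilon'(v)-\bar\chi|+\epsilon\Phi_\epsilon''(v)\big)dx\le C\sqrt t,\qquad\int_\Omega|\bar p|\,|R|\,dx\le C(t^{3/2}+h^2).$$

*For $\epsilon=0$ the term with $\Phi_\epsilon''$ is omitted.*

*Proof.* Write $R=\Phi_\epsilon(v)-\bar\chi v+(\Phi_\epsilon'(v)-\bar\chi)(v'-v)$. The pointwise bound follows from (7) and $|v^+-\bar\chi v|\le|v-\bar y|$.

The set $\{g>t\}$ has measure at most $Ch^2$, and $|R|\le Cg$ on it. It contributes at most $Ch^2\le C\sqrt t$ to each integral.

Where $g\le t$ and $|\bar y|>4t$, the function $v$ has the sign of $\bar y$ and $|v|\ge|\bar y|/2$. By (7) and $\Phi_\epsilon''(s)=\frac12\epsilon^2(s^2+\epsilon^2)^{-3/2}$, we obtain on all of $\{g\le t\}$

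$$|\Phi_\epsilon'(v)-\bar\chi|+\epsilon\Phi_\epsilon''(v)+|R|/t\le C\min(1,t/|\bar y|).$$

Finally, (12) gives $\int|\bar p|\min(1,t/|\bar y|)\le C\sum_{j\ge0}2^{-j}\sqrt{2^jt}\le C\sqrt t$. □

These lemmas yield the error bounds for both algorithms.

**Theorem 3.4.** *The SSQP iterates satisfy*

$$\|u^k-\bar u\|\le C(h+\lambda^2+\lambda\sqrt\epsilon+2^{-k}),\qquad|J^k-\bar J|\le C(h^2+\lambda^4+\lambda\epsilon^{3/2}+4^{-k}).$$

*Proof.* Suppose that $|y^k-\bar y|\le t+g$ as in Lemma 3.3. Write $\chi=\chi^k$ and $w=u^{k+1}-\bar u$, and let $R$ correspond to $v=y^k$, $v'=\bar y$. Since $R$ is bounded, $\|R\|\le C\min(1,t)\le C\sqrt t$. By (4), (8) and (10),

$$\begin{aligned}y^{k+1}-\bar y&=G_\chi(w-\lambda R)+O(h^2),\\ p^{k+1}-\bar p&=G_\chi\big(y^{k+1}-\bar y-\lambda(\chi-\bar\chi)\bar p\big)+O(h^2).\end{aligned} \tag{13}$$

Lemma 3.3 and the $L^1$ bound in (4) give $Q_hp^{k+1}-\bar p=G_\chi^2w+O(h+\lambda\sqrt t)$. Since $(G_\chi^2w,w)\ge0$, inequality (6) yields

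$$\|w\|+\|p^{k+1}-\bar p\|\le C(h+\lambda\sqrt t),\qquad|y^{k+1}-\bar y|\le C(h+\lambda\sqrt t)+g'. \tag{14}$$

Here $g'$ is the modulus of the first remainder in (13), so $\|g'\|\le Ch^2$ uniformly in $k$.

We have $C\lambda\sqrt t\le t/4+C^2\lambda^2$. By induction, $|y^k-\bar y|\le t_k+g_k$ with $\|g_k\|\le Ch^2$ and

$$t_k=C_1(h+\epsilon+\lambda^2+4^{-k}),$$

where $C_1$ is large. The first assertion now follows from (14).

Next apply (11) with $\xi=\xi^k$. We bound its first term by (6) and (14), and its second by Lemma 3.3 with $v=y^k$, $v'=y^{k+1}$. This gives

$$|J^{k+1}-\bar J|\le C(h^2+\lambda^2t_k+\lambda t_k^{3/2})\le C(h^2+\lambda t_k^{3/2}).$$

It remains to use $\lambda h^{3/2}\le h^2+\lambda^4$. □

The proof uses only the system (8) and a bound for $\|y^0\|_\infty$. It therefore applies to constant sequences that solve (8). With Lemma 2.1 we obtain the following.

**Corollary 3.5.** *Every local minimizer $u_h$ of (3) satisfies*

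$$\|u_h-\bar u\|\le C(h+\lambda^2),\qquad|J(S_hu_h,u_h)-\bar J|\le C(h^2+\lambda^4).$$

**Theorem 3.6.** *Assume (9) and put $\vartheta=(1+\theta)/2$. The PG iterates satisfy*

$$\|u^k-\bar u\|\le C(h+\lambda^2+\vartheta^k),\qquad|J^k-\bar J|\le C(h^2+\lambda^4+\vartheta^{2k}).$$

*Proof.* Let $e_k=\|u^k-\bar u\|$. By (5), we have $\|y^k-\bar y\|\le e_k/\mu_1+Ch^2$, and Lemma 3.3 applies to $v=v'=y^k$ with $t=Ce_k+h+\lambda^2$. Subtracting the adjoint equations as in (13), we find

$$e_{k+1}\le\alpha^{-1}\|Q_hp^k-\bar p\|\le\theta e_k+C(h+\lambda\sqrt t)\le\vartheta e_k+C(h+\lambda^2).$$

This proves the first estimate. The second follows from (11), (6), Lemma 3.3 and $\lambda t^{3/2}\le t^2$. □

**Theorem 3.7.** *There is $C_*\ge1$ with the following property. If $\epsilon\ge\max(h,C_*\lambda^2)$, then problem (3) with $y^+$ replaced by $\Phi_\epsilon(y)$ has a unique solution, and SSQP converges to it. Once $4^{-k}\le\epsilon$, the convergence is linear with factor at most $C\lambda/\sqrt\epsilon\le\frac12$.*

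*Proof.* Let $(y_\epsilon,u_\epsilon)$ solve the smoothed discrete problem, with adjoint state $p_\epsilon$. This triple is a constant solution of (8). If $4^{-k}\le\epsilon$, Lemma 3.3 therefore applies with $t=C\epsilon$ to all convex combinations of $y^k$ and $y_\epsilon$. Also $\|p_\epsilon-\bar p\|\le C\epsilon$ by (14). Integrating $\Phi_\epsilon''$ between $y_\epsilon$ and $y^k$, we get

$$\|(\chi^k-\Phi_\epsilon'(y_\epsilon))p_\epsilon\|_{L^1}\le C\epsilon^{-1/2}\|y^k-y_\epsilon\|_\infty.$$

Put $w=u^{k+1}-u_\epsilon$ and $R=\Phi_\epsilon(y^k)+\chi^k(y_\epsilon-y^k)-\Phi_\epsilon(y_\epsilon)$. Then $|R|\le|y^k-y_\epsilon|$, and

$$\begin{aligned}y^{k+1}-y_\epsilon&=G^h_{\chi^k}(w-\lambda R),\\ p^{k+1}-p_\epsilon&=G^h_{\chi^k}\big(y^{k+1}-y_\epsilon-\lambda(\chi^k-\Phi_\epsilon'(y_\epsilon))p_\epsilon\big).\end{aligned}$$

Since $w\in U^h$, (6) gives $\alpha\|w\|^2\le-(p^{k+1}-p_\epsilon,w)$. With (4) we conclude that

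$$\|w\|+\|y^{k+1}-y_\epsilon\|_\infty\le C\lambda\epsilon^{-1/2}\|y^k-y_\epsilon\|_\infty.$$

For large $C_*$ the factor is at most $\frac12$. The solution $(y_\epsilon,u_\epsilon)$ was arbitrary, so it is unique. □

**Remark 1.** If $C_*\lambda^2\le1$, the choice $\epsilon=\max(h,C_*\lambda^2)$ gives both global convergence and the accuracy $O(h^2+\lambda^4)$. We have not computed a numerical value for $C_*$.

## 4. Examples and lower bounds

We now assume

$$\lambda\le\kappa,\qquad\epsilon\le\kappa,\qquad h\le\kappa\lambda^2,\qquad u^0=0, \tag{15}$$

where the small constant $\kappa>0$ is chosen last. We use the estimate $\|(G-G^h)f\|_\infty\le Ch\|f\|_\infty$, which holds for quasi-uniform meshes on convex polygons and polyhedra [12, Lemma 3.2].

### 4.1. Construction of the data

Put

$$A=G^2/\alpha,\qquad W=(I+A)^{-1},\qquad H=WG^2.$$

The operator $W=I-AW$ is bounded on $L^\infty$. The Green function $g_x>0$ depends continuously on $x$ as an element of $L^2$. Hence the kernel $H(x,x')=(Wg_x,g_{x'})$ is bounded, continuous and positive on the diagonal. Choose a ball $B\Subset\Omega$ and $\gamma>0$ with

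$$\gamma\le H(x,x')\le\tfrac54\gamma\qquad\text{on }B\times B. \tag{16}$$

Take a nonzero $\rho\in C_c^\infty(B)$ with $\rho\ge0$, a ball $B'\Subset B$, and a sphere $\Gamma\subset B'$. Let $d=\operatorname{dist}(\cdot,\Gamma)$. Choose a smooth $\psi$ with values in $[0,1]$ that equals $d^2$ near $\Gamma$, is positive off $\Gamma$, and equals $1$ outside $B'$. Define

$$y^*=-\psi\,G\rho\le0,\qquad u^*=-\Delta y^*\in C_c^\infty(B).$$

As $B'$ shrinks, $Hu^*=WGy^*$ tends uniformly to $-H\rho$. We fix $B'$ so small that

$$Hu^*\le-c\quad\text{on }B. \tag{17}$$

Moreover $cd^2\le-y^*\le Cd^2$ on $B$, and $u^*=2G\rho>0$ on $\Gamma$. Finally, fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B$.

**Example 4.1.** For $a\in[0,1]$ let

$$y_a=y^*+a\lambda^2\zeta,\qquad u_a=-\Delta y_a,\qquad y_d=y_a+\alpha\Delta^2y_a.$$

These targets are smooth in $\Omega$ and uniformly bounded in $H^2\cap H^1_0$. In both methods $\|p^k\|_\infty\le C(\|y_d\|+\lambda)$, with $C$ independent of $y_d$. After multiplying $\rho$ by a small constant, we may thus assume that $|u^*|\le q/2$ and $\|p^k\|_\infty\le\alpha q$. Then $P(Q_hp^k)=-Q_hp^k/\alpha$ throughout. In the proofs below, constants do not depend on $a$ unless we say so.

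The pair $(y_a,u_a)$ solves the problem with $\lambda=0$, with adjoint state $-\alpha u_a$. Put $J_a=J(y_a,u_a)$. For $y=Su$ we have

$$\|u\|^2=\|\Delta y\|^2+2\lambda\|\nabla y^+\|^2+\lambda^2\|y^+\|^2.$$

Expand $\frac12\|y-y_d\|^2+\frac\alpha2\|\Delta y\|^2$ about its minimizer $y_a$, and use $u-u_a=-\Delta(y-y_a)+\lambda y^+$. This gives

$$J(Su,u)\ge J_a+\tfrac12\|Su-y_a\|^2+\tfrac\alpha4\|u-u_a\|^2. \tag{18}$$

Since $Su^*=y^*$, it follows that

$$J_a\le\bar J\le J(y^*,u^*)\le J_a+Ca^2\lambda^4. \tag{19}$$

For either method we write

$$\begin{gathered}z^k=y^k-y_a,\qquad w^k=u^k-u_a,\qquad t_k=\|z^k\|_\infty+\epsilon+\lambda^2,\\ \nu^k=(u^*)^+\chi^k,\qquad m_k=\int_\Omega\nu^k\,dx,\qquad N_k=\int_\Omega(u^*)^+\Phi_\epsilon(y^k)\,dx.\end{gathered}$$

**Lemma 4.2.** *Let $0<\tau\le C$.*

*(i) If $y^k\le y^*+2\tau$ on $B$ and $\epsilon\le\tau$, then $m_k\le C\sqrt\tau$ and $N_k\le C\tau^{3/2}$, and $\chi^k+\Phi_\epsilon(y^k)\le C\tau^2$ on $\{u^*<0\}$. This always applies with $\tau=t_k$.*

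*(ii) If $y^k\le y^*-\tau$ on $B$, then $m_k\le C\epsilon^2\tau^{-3/2}$.*

*(iii) If $y^k\ge y^*+\tau-\epsilon$ on $B$, then $m_k\ge c\sqrt\tau$.*

*Proof.* We have $\int_B(\tau+d^2)^{-j}dx\le C\tau^{1/2-j}$ for $j=1,2$, and $d\ge c$ on $\{u^*<0\}$. In case (i), (7) gives $\chi^k\le C\tau^2(\tau+d^2)^{-2}$ and $\Phi_\epsilon(y^k)\le C\tau^2(\tau+d^2)^{-1}$ on $B$. In case (ii) it gives $\chi^k\le C\epsilon^2(\tau+d^2)^{-2}$. In case (iii) we have $y^k>-\epsilon$, and hence $\chi^k\ge\frac18$, on a shell $\{d\le c\sqrt\tau\}$ where $u^*\ge c$. □

**Lemma 4.3.** *For SSQP,*

$$\|z^{k+1}\|_\infty+\|w^{k+1}\|\le C\lambda\sqrt{t_k},\qquad z^{k+1}=-\lambda H\nu^k+O_\infty(h+\lambda t_k), \tag{20}$$

*and*

$$J^{k+1}-J_a=\alpha\lambda\Lambda_k+O(\lambda h\sqrt{t_k}+\lambda t_k^2),\qquad\Lambda_k=N_k-(\nu^k,z^k)-\tfrac\lambda2(H\nu^k,\nu^k). \tag{21}$$

*For PG we have $t_{k+1}\le Ct_k$ and*

$$z^{k+1}=-Az^k-\alpha\lambda A\nu^k+O_\infty(h+\lambda t_k). \tag{22}$$

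*Proof.* For SSQP we have $p^{k+1}=-\alpha u^{k+1}+O(h)$ and $G(y_a-y_d)=-\alpha u_a$. Thus (8) gives

$$\begin{aligned}z^{k+1}&=G(w^{k+1}-\lambda\xi^k)+O_\infty(h),\\ w^{k+1}&=-\alpha^{-1}Gz^{k+1}-\lambda G(\chi^ku^{k+1})+O(h).\end{aligned} \tag{23}$$

Eliminating $w^{k+1}$ from the first line, we get

$$z^{k+1}=-\lambda H(\chi^ku^{k+1})-\lambda WG\xi^k+O_\infty(h). \tag{24}$$

Here $\|\xi^k\|_\infty\le C(t_k+\|z^{k+1}\|_\infty)$. By Lemma 4.2(i), $\chi^ku^{k+1}=\nu^k+O(t_k+\|w^{k+1}\|)$ and $m_k\le C\sqrt{t_k}$. For small $\lambda$, the terms with $z^{k+1}$ and $w^{k+1}$ on the right can be absorbed. Since $\lambda\le\sqrt{t_k}\le C$, this proves (20).

Let $Z=-\lambda H\nu^k$. Then (23) gives $w^{k+1}=-\Delta Z+O(h+\lambda t_k)$, and

$$\|Z\|^2+\alpha\|\Delta Z\|^2=\alpha\lambda^2(H\nu^k,\nu^k).$$

Lemma 2.2, applied at $(y_a,u_a)$ with $\bar\chi=0$, yields

$$J^{k+1}-J_a=\alpha\lambda(u_a,\xi^k)+\tfrac12\|z^{k+1}\|^2+\tfrac\alpha2\|w^{k+1}\|^2+O(h^2).$$

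By Lemma 4.2(i), $(u_a,\xi^k)=N_k+(\nu^k,z^{k+1}-z^k)+O(t_k^2)$. Substituting (20) proves (21).

For PG, (23) holds with $(y^{k+1})^+$ in place of $\xi^k$, and with $z^k$ in place of $z^{k+1}$ in the second line. Since $(y^{k+1})^+\le t_{k+1}$, the same absorption gives $t_{k+1}+\|w^{k+1}\|\le Ct_k$, and then (22). □

### 4.2. The smoothing SQP method

**Theorem 4.4.** *There is $b>0$ with the following property. For every sufficiently small $a>0$ there are $\kappa,c>0$ such that, in Example 4.1 under (15),*

$$\limsup_{k\to\infty}|J^k-\bar J|\ge c\,(\lambda^4+\lambda\epsilon^{3/2}).$$

*If $\epsilon\le b\lambda^2$, then also $\liminf_k|J^{k+1}-J^k|\ge c\lambda^4$, so SSQP does not converge.*

*Proof.* We choose first $b\le\frac12$, then $a\le b$, and then $\kappa$. Put $t=\epsilon+\lambda^2$. By (20), $t_k\le Ct$ for large $k$. The remainder in (21) is then at most $C\sqrt\kappa\,\lambda t^{3/2}$.

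*Case 1: $\epsilon\le b\lambda^2$.* Put $\delta=a\lambda^2+\epsilon$, so that $a\lambda^2\le\delta\le2b\lambda^2$. By (20), $t_k\le C\lambda$ for $k\ge1$, and $t_k\le C\lambda^{3/2}$ for $k\ge2$. For $k\ge2$ and small $\kappa$, the remainder in (20) is therefore at most $\delta/4$. We show that the iterates alternate between the conditions

$$\text{(I)}\quad\|z^k\|_\infty\le\delta/2,\qquad\qquad\text{(II)}\quad z^k\le-2c_1\lambda\sqrt\delta\ \text{ on }B.$$

Suppose that (I) holds. Then $y^*+\delta/2-\epsilon\le y^k\le y^*+2\delta$ on $B$. Lemma 4.2 gives

$$3c_1\sqrt\delta\le\gamma m_k\le C\sqrt\delta,$$

which defines $c_1$ independently of $a$ and $b$. For small $b$ we have $\delta\le c_1\lambda\sqrt\delta$. By (16) and (20), condition (II) holds at step $k+1$, and $\|z^{k+1}\|_\infty\le C\lambda\sqrt\delta$.

Suppose that (II) holds. Then $y^k\le y^*-c_1\lambda\sqrt\delta$ on $B$, and Lemma 4.2(ii) gives

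$$\lambda m_k\le C\lambda\delta^2(\lambda\sqrt\delta)^{-3/2}\le Cb^{1/4}\delta.$$

For small $b$, (20) shows that (I) holds at step $k+1$.

To start the alternation, note that $y^0=0$, $\chi^0=\frac12$ and $\xi^0=(\epsilon+y^1)/2$. By (20), (24) and (17),

$$z^1=-\lambda Hu^*+O_\infty(\lambda^2)\ge c\lambda\quad\text{on }B.$$

Hence $m_1\ge c\sqrt\lambda$, and $z^2\le-c\lambda^{3/2}$ on $B$. So (II) holds for all even $k\ge2$, and (I) for all odd $k\ge3$.

For large $k$, these bounds and Lemma 4.2(i) give

$$\Lambda_k\le C\delta^{3/2}-c\lambda\delta\quad(k\text{ odd}),\qquad|\Lambda_k|\le C\delta^{3/2}\quad(k\text{ even}).$$

We have $\delta^{3/2}\le\sqrt{2b}\,\lambda\delta$. For small $b$ and $\kappa$, formula (21) therefore shows that $J^{k+1}$ lies at least $ca\lambda^4$ below each of $J_a$, $J^k$ and $J^{k+2}$, for all large odd $k$. Since $J_a\le\bar J$, both assertions follow in this case.

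*Case 2: $\epsilon>b\lambda^2$.* Now $t\le C\epsilon$, where the constants may depend on $b$ but not on $a$. For large $k$ we have $y^k\ge-C\epsilon$ on the shell $\{d\le\sqrt\epsilon\}$. Hence $N_k\ge c\epsilon^{3/2}$.

The sequence $m_k$ is positive and bounded, so $m_k\le\frac85m_{k-1}$ for infinitely many $k$. For large $k$ of this kind, (16) and (20) give

$$\Lambda_k\ge N_k+\lambda\gamma m_k\big(m_{k-1}-\tfrac58m_k\big)-C\sqrt t\,(h+\lambda t)\ge c\epsilon^{3/2}.$$

By (19) and (21), $J^{k+1}-\bar J\ge c\lambda\epsilon^{3/2}-Ca^2\lambda^4$. Since $\lambda\epsilon^{3/2}\ge b^{3/2}\lambda^4$, the claim follows for small $a$. □

### 4.3. The projection gradient method

**Theorem 4.5.** *Assume (9). There are $a_0,\kappa,c>0$ such that, in Example 4.1 with $0\le a\le a_0$ and under (15), PG does not converge, and*

$$J^k-\bar J\ge c\lambda^4\qquad\text{for every }k\ge1.$$

*Proof.* For $j\ge1$, the kernel $A_j(x,x')=\alpha^{-1}(A^{j-1}g_x,g_{x'})$ of $A^j$ is continuous and positive. As $j\to\infty$, $\theta^{-j}A_j$ tends uniformly to $\varphi(x)\varphi(x')$, where $\varphi>0$ is the normalized first eigenfunction. Hence $A_j\le C\theta^j$ on $\Omega\times\Omega$, and $A_j\ge c\theta^j$ on $B\times B$. Define

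$$s_k=\theta^k+\lambda\sum_{j<k}\theta^{k-j}m_j,\qquad E_k=(a+\kappa)\lambda^2+\lambda\sum_{j<k}\theta^{k-j}t_j.$$

Note that $s_k\le\theta^k+C\lambda$. If $k\ge1$ and $m_j=0$ for all odd $j<k$, then (22) gives

$$(-1)^kz^k=A^k(-y^*)+\alpha\lambda\sum_{j<k}A^{k-j}\nu^j+O_\infty(E_k).$$

Since $-y^*\ge0$ and $\nu^j\ge0$, it follows that

$$(-1)^kz^k\ge2c_2s_k-C_2E_k\ \text{ on }B,\qquad\|z^k\|_\infty\le C_2(s_k+E_k). \tag{25}$$

By Lemma 4.2(iii), there is $c_3>0$ such that $z^k\ge c_2s_k$ on $B$ implies $m_k\ge c_3\sqrt{s_k}$. We may assume $c_3\le\min(1,m_0)$, because $m_0=\frac12\int(u^*)^+$. Put $c_4=\theta^5c_3^2$. We prove by induction that

$$s_k\ge c_4\lambda^2,\qquad C_2E_k\le c_2s_k,\qquad\begin{cases}m_k\ge c_3\sqrt{s_k},&k\text{ even},\\ m_k=0,&k\text{ odd}.\end{cases} \tag{26}$$

This is clear for $k=0$. Suppose that it holds for all $j<k$. We have $s_{j+1}=\theta(s_j+\lambda m_j)$. Thus $s_{j+1}\ge\theta s_j$, and $s_{j+2}\ge\theta^2c_3\lambda\sqrt{s_j}$ for even $j<k$. Hence $s_j\ge(\theta^2c_3\lambda)^2$ for even $j\le k$, and $s_k\ge c_4\lambda^2$.

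For even $j<k$, Lemma 4.3, (25) and (26) give

$$t_j+t_{j+1}\le Cs_j\le C(\theta^{j/2}+\sqrt\lambda)\,m_j\le C\big(\lambda^{1/4}m_j+\lambda^{-1/2}\theta^{3j/2}\big).$$

In the last step we distinguished whether $\theta^{j/2}\le\lambda^{1/4}$, and used $m_j\le C$. Summation yields $E_k\le C(a+\kappa+\lambda^{1/4})s_k$. For small $a_0$ and $\kappa$, this proves the second part of (26).

Now (25) gives

$$(-1)^kz^k\ge c_2s_k\ge c_2c_4\lambda^2\quad\text{on }B. \tag{27}$$

For even $k$ it follows that $m_k\ge c_3\sqrt{s_k}$. For odd $k$ and $a_0<c_2c_4$, it follows that $y^k<0$ on $B$, so $m_k=0$. The induction is complete.

By (27), the states do not converge. By (5), (18) and (19),

$$J^k-\bar J\ge c\lambda^4-Ch^2-Ca^2\lambda^4.$$

This proves the theorem for small $a_0$ and $\kappa$. □

**Remark 2.** For $a=0$ the target does not depend on $\lambda$. By (18), the smooth control $u^*$ is then the unique solution for every $\lambda$, and the growth condition of [13, Remark 3] holds globally. Even so, the PG iterates stay at distance at least $c\lambda^2$ from it on all meshes satisfying (15).

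### 4.4. Local minimizers

A line search may remove the oscillations. The next example shows that convergence to a local minimizer does not remove the term $\lambda^4$.

**Example 4.6.** Let

$$\hat y=-y^*+a\lambda^2\zeta,\qquad\hat u=(-\Delta+\lambda)\hat y,\qquad y_d=\hat y+\alpha(-\Delta+\lambda)\hat u.$$

**Theorem 4.7.** *There are $a,\kappa,c>0$ with the following property. In Example 4.6 with $\lambda\le\kappa$ and $h\le\kappa\lambda^2$, problem (3) has a local minimizer $u_h$ such that*

$$J(S_hu_h,u_h)-\bar J\ge c\lambda^4.$$

*Proof.* We have $\hat y>0$ in $\Omega$, and (10) holds with $\bar\chi=1$ and adjoint state $-\alpha\hat u$. By Lemma 2.2,

$$J(Su,u)-J(\hat y,\hat u)=\alpha\lambda(\hat u,(Su)^-)+\tfrac12\|Su-\hat y\|^2+\tfrac\alpha2\|u-\hat u\|^2. \tag{28}$$

The state $y=-y^*-a\lambda^2\zeta$ belongs to an admissible control within $Ca\lambda^2$ of $\hat u$. Its negative part is supported near $\Gamma$, where $\hat u\le-c$, and $\int y^-\ge c(a\lambda^2)^{3/2}$. Hence

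$$\bar J\le J(\hat y,\hat u)-(ca^{3/2}-Ca^2)\lambda^4.$$

Fix $a$ so that the bracket is positive. From now on, constants may depend on $a$.

On $\operatorname{supp}\zeta$ we have $\hat y\ge a\lambda^2$, and elsewhere $\hat u=\lambda G\rho>0$. By (5), the first term on the right of (28) is therefore nonnegative on a ball $\|u-\hat u\|\le c_5\lambda^2$.

Let $u_h$ minimize $J(S_hu,u)$ over the elements of $K^h$ in this ball. For small $\kappa$, the control $Q_h\hat u$ is one of them. Since $\|Q_h\hat u\|\le\|\hat u\|$ and $\|Q_h\hat u-\hat u\|_{H^{-1}}\le Ch^2$, its cost is at most $J(\hat y,\hat u)+Ch^2$. Together with (5) and (28), this gives

$$\|u_h-\hat u\|\le Ch,\qquad J(S_hu_h,u_h)\ge J(\hat y,\hat u)-Ch^2.$$

For small $\kappa$, the control $u_h$ lies in the interior of the ball. It is thus a local minimizer of (3), and it has the asserted error. □

**Remark 3.** Under (15) we have $h^2\le\lambda^4$. So Theorems 4.4, 4.5 and 4.7 match Theorem 3.4, Theorem 3.6 and Corollary 3.5 up to constants. The target in Theorem 4.4 depends on $\lambda$, but not on $\epsilon$ or $h$. These are worst-case statements: particular data may be solved more accurately. We have not treated smoothing parameters that vary during the iteration.
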